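# Greedy Aggregation on Sliding Windows Is Optimal for Every Faithful Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basin, Klaedtke, and Zălinescu gave a greedy algorithm that aggregates a sequence over a sliding window of varying size. They showed that it applies the operator least often among methods that exploit associativity alone. We prove that it stays optimal, on every sequence of sliding windows, against all data-independent computations that apply the operator and exploit any of its identities, such as commutativity and idempotence. The operator need only be faithful, meaning that none of its identities has a variable on just one side. This covers union, maximum, integer addition, and every monoid other than a group of finite exponent. For Boolean disjunction, the lower bound holds even when conjunctions are free. We also determine the worst case exactly: for $n\ge4$ elements it is $4n-6-\min_{j\ge0}\big(6j+\lceil (n+1)/2^j\rceil\big)=4n-6\log_2 n+\mathcal O(1)$ applications.

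*Keywords:* Sliding window, greedy algorithm, optimality, monotone circuit, lower bound

## 1. Introduction

**Problem Statement.** Fix an associative operator $\oplus$ on a set $D$, and let $a_1,\dots,a_n\in D$. We call $1,\dots,n$ the *positions*. A *window* $w=(\ell,r)$, where $1\le\ell\le r\le n$, has *left margin* $\ell$ and *right margin* $r$. We identify it with the set $\{\ell,\dots,r\}$. Its *aggregate* is $a_\ell\oplus\dots\oplus a_r$. A sequence $\bar w=(w_1,\dots,w_k)$ of windows is *sliding* if neither margin ever decreases. The task is to compute all aggregates of a sliding sequence with as few applications of $\oplus$ as possible.

Basin, Klaedtke, and Zălinescu [1] solve this task with a greedy online algorithm. We write $g(\bar w)$ for the number of times it applies $\oplus$. Their main result is that $g(\bar w)$ is minimal when only associativity is exploited, so that every step joins two adjacent intervals. They also show $g(\bar w)\le 4n-2$.

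Most operators of interest satisfy further laws. Set union, one of the motivating examples in [1], is commutative and idempotent. A computation may then combine scattered or overlapping sets of positions, and the result of [1] does not apply to it. We ask whether such computations can be cheaper.

To make this precise, let a *$\oplus$-circuit* be a straight-line program that starts from $a_1,\dots,a_n$ and, at each gate, applies $\oplus$ to two earlier nodes. It *solves* $\bar w$ if every window has a node whose value is the aggregate of that window for all inputs in $D^n$. The circuit may be tailored to $\oplus$ and to the whole of $\bar w$, and it may reuse any intermediate result. It does not branch on the data, and it has no inverse operation such as subtraction.

We call $\oplus$ *faithful* if any two nonempty words that agree under all assignments in $D$ contain the same variables. This is Yao's condition [16], which we use without assuming commutativity.

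**Example.** Additional laws can save applications. Consider the windows $(2,3)$, $(1,3)$, $(3,4)$, $(3,5)$, $(1,5)$, which cannot be arranged into a sliding sequence. Five unions suffice: each of the first four windows needs one, and the last is the union of $(1,3)$ and $(3,5)$. With associativity alone, six applications are needed, because $(1,5)$ does not split into two adjacent intervals taken from the other windows and the single positions.

Savings also occur for sliding sequences. On
$$\big((1,2),(1,3),(1,4),(2,4),(2,5),(3,5),(4,5)\big)$$
the greedy algorithm uses eight applications. For exclusive or, seven suffice, since consecutive windows differ in one position. Exclusive or is not faithful. Our main theorem says that no saving is possible when the windows slide and the operator is faithful.

**Overview.** Section 2 restates the greedy algorithm in a form suited to our analysis. Section 3 shows that every sliding sequence can be shortened in a way that changes $g$ by a known amount. Section 4 matches each such step with a gate elimination. It follows that $g(\bar w)$ is exactly the minimal number of $\vee$-gates in a monotone Boolean circuit for the windows (Theorem 4), and exactly the minimal size of a $\oplus$-circuit for every faithful $\oplus$ (Theorem 5). Section 5 computes this number for windows of fixed size and in the worst case (Theorem 9). Section 6 discusses applications and related work. None of our proofs relies on the optimality result of [1].

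## 2. Algorithm

For every position $c$, the algorithm stores an interval $I_c=\{c,\dots,e[c]\}$, called the *piece* of $c$, and a value $v[c]$. Initially $e[c]=c$ and $v[c]=a_c$. It processes the windows in order and outputs `eval ℓ r` for the window $(\ell,r)$.

```
fun eval c r =
  if e[c] < r then (v[c] ← v[c] ⊕ eval (e[c] + 1) r;  e[c] ← r);
  v[c]
```

The positions $c_1=\ell$ and $c_{j+1}=e[c_j]+1$ visited by this call form the *chain* of the window. Between windows, the following invariants hold for every $c$.

- (P1) $v[c]$ is the aggregate of $I_c$.
- (P2) Either $I_c=\{c\}$, or $e[c]$ is the right margin of a processed window that contains $c$.

Indeed, by (P2) and the sliding condition, $e[c]\le r$ for all $c\le r$ just before $(\ell,r)$ is processed. So the pieces of the chain $c_1,\dots,c_m$ partition the window. The call applies $\oplus$ exactly $m-1$ times, extends each $I_{c_j}$ to $\{c_j,\dots,r\}$, and changes no other piece. This preserves both invariants and shows that the output is correct.

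We note two consequences. Pieces never shrink. Also, by (P2), a position of the current window that lies to the right of all earlier windows belongs to the chain.

The algorithm in [1] is phrased with binary trees, but it performs the same applications. By induction, for $c$ in the most recent window, $I_c$ is the interval covered by the largest subtree whose first leaf is $c$. The pieces of the next chain are therefore the maximal reusable subtrees followed by the new leaves, and both versions combine these from right to left. Hence $g(\bar w)$ is the sum, over all windows, of the chain length minus one.

## 3. Reductions

We shorten a sliding sequence by deleting a window or a position. To *delete the position* $c$, we remove it from every window, drop the windows that become empty, and renumber the positions. Both kinds of deletion yield a sliding sequence. We allow the empty sequence, for which $g=0$.

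**Lemma 1.** *Let $\bar w$ be a sliding sequence.*

*(a) Deleting a window of size one, a window equal to its predecessor, or a position that lies in no window leaves $g$ unchanged.*

*(b) Suppose that $w_{i-1}=(\ell,r-1)$ and $w_i=(\ell,r)$, and that no window after $w_i$ has left margin $\ell$. Then deleting $w_i$ lowers $g$ by exactly $1$.*

*(c) Suppose that $c$ is a right margin and $c-1$ is not, that the first window with right margin $c$ contains $c-1$, and that at most one window has left margin $c$. Then deleting $c$ lowers $g$ by exactly $2$ if some window of size at least two has left margin $c$, and by exactly $1$ otherwise.*

*Proof.* (a) A window of either kind has a chain of length one, so it costs nothing and changes no piece. A position in no window occurs in no chain and in no piece but its own.

(b) After $w_{i-1}$ we have $I_\ell=\{\ell,\dots,r-1\}$ and $I_r=\{r\}$. So $w_i$ has the chain $\ell,r$. It costs one application and changes only $I_\ell$. All later windows start to the right of $\ell$ and never use $I_\ell$.

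(c) Let $u$ be the first window with right margin $c$. We first determine the chains that contain $c$.

All windows before $u$ end at $c-2$ or earlier. So none of them contains $c$, and both $c-1$ and $c$ belong to the chain of $u$. After $u$ we have $I_c=\{c\}$ and $c\in I_{c-1}$.

Suppose that $c$ occurs in a later chain and is not its first member. Then the preceding piece ends at $c-1$. Since $c-1$ is not a right margin, (P2) forces this piece to be $I_{c-1}=\{c-1\}$, which is impossible after $u$. Thus $c$ occurs exactly in the chain of $u$ and in the chain of the window with left margin $c$, if there is one. On both occasions $I_c=\{c\}$.

Now run the algorithm also on the sequence with $c$ deleted. Keep the old names of the positions, and denote the pieces of this run by $I'_d$. We claim that $I'_d=I_d\setminus\{c\}$ for all $d\ne c$ at all times. This is true initially. Suppose it is true before a window $w$. Since $c$ occurs in a chain only when $I_c=\{c\}$, the pieces $I'_d$ of the chain members $d\neq c$ partition $w\setminus\{c\}$. So the chain in the second run is the original chain without $c$, and the two updates preserve the claim.

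It follows that $u$ becomes cheaper by one. So does the window with left margin $c$, unless it is $(c,c)$, which costs nothing. All other costs are unchanged. $\square$

One of these reductions is always available. This is the combinatorial reason for optimality.

**Lemma 2.** *Let $\bar w$ be a nonempty sliding sequence to which Lemma 1(a) does not apply. Then at least one of the following holds.*

*(A) Some window satisfies the hypothesis on $w_i$ in Lemma 1(b) and is contained in no other window.*

*(B) Some position $c$ satisfies the hypothesis of Lemma 1(c).*

*Proof.* The windows are distinct, have size at least two, and cover all positions. In particular, $n\ge2$, the position $n$ is a right margin, and the position $1$ is not. Let $c\ge2$ be the largest position such that $c-1$ is not a right margin. Then each of $c,c+1,\dots,n$ is a right margin.

Suppose that at most one window has left margin $c$. The first window with right margin $c$ contains $c-1$, as its size is at least two. So (B) holds.

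Otherwise, let $w_{i-1}=(c,r')$ and $w_i=(c,r)$ be the last two windows with left margin $c$. Then $c\le r'<r$. The right margins are sorted and include all positions from $c$ on, so $r'=r-1$. The windows before $w_i$ end before $r$, and those after it start after $c$. So (A) holds. $\square$

## 4. Optimality

We begin with the Boolean case. A *monotone circuit* has inputs $x_1,\dots,x_n$, the constants $0$ and $1$, and binary $\vee$-gates and $\wedge$-gates. It solves $\bar w$ if, for every window $w$, some node computes $f_w=\bigvee_{c\in w}x_c$. Let $L(\bar w)$ be the minimal number of $\vee$-gates in such a circuit. The $\wedge$-gates are not counted.

Let $u_c\in\{0,1\}^n$ be the unit vector with a $1$ at position $c$. Let $z_w$ be the vector that is $0$ on $w$ and $1$ elsewhere. For a monotone function $f$,
$$f=f_w\quad\Longleftrightarrow\quad f(z_w)=0\ \text{ and }\ f(u_c)=1\text{ for all }c\in w. \tag{1}$$

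The next lemma uses standard gate elimination, together with replacement arguments of the kind introduced by Paterson [11] and by Mehlhorn and Galil [10]. We give the full proof.

**Lemma 3.** *Let $\bar w$ be a sliding sequence.*

*(a) Deleting a window or a position does not increase $L$.*

*(b) If a window $w$ has size at least two and is contained in no other member of $\bar w$, then deleting $w$ lowers $L$ by at least $1$.*

*(c) If a position $c$ lies in a window of size at least two, then deleting $c$ lowers $L$ by at least $1$. If $c$ is the only common position of two windows of size at least two, then deleting $c$ lowers $L$ by at least $2$.*

*Proof.* (a) A circuit for $\bar w$ solves every subsequence. To delete the position $c$, substitute $0$ for $x_c$.

(b) Take a circuit with $L(\bar w)$ $\vee$-gates, and let $\gamma$ be its first node that computes $f_w$. This node is a gate, since $|w|\ge2$. If it were an $\wedge$-gate, both operands would be at least $f_w$ and one would vanish at $z_w$. By (1), that operand would compute $f_w$ earlier. So $\gamma$ is an $\vee$-gate.

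Replace $\gamma$ by the constant $1$. This can only increase the functions computed at the nodes. Let $w'$ be another window. Since $w\not\subseteq w'$, the gate $\gamma$ had value $1$ at $z_{w'}$ already, so no node changes its value at $z_{w'}$. By (1), the node that computed $f_{w'}$ still does.

(c) Among the circuits with $L(\bar w)$ $\vee$-gates, choose one with the fewest gates in total. Then no gate computes a constant or an input variable.

Moreover, every gate has value $1$ at some unit vector. Otherwise we could replace the gate by $0$. This only decreases the functions at the nodes and changes no value at a unit vector, so by (1) the circuit would still solve $\bar w$.

It follows that $x_c$ feeds no $\wedge$-gate. Such a gate vanishes at every $u_d$ with $d\neq c$. It would therefore have value $1$ at $u_c$ and compute $x_c$.

On the other hand, $x_c$ feeds some gate, because $c$ lies in a window of size at least two. After the substitution $x_c=0$, each $\vee$-gate fed by $x_c$ can be replaced by its other operand. This proves the first claim.

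For the second claim, let $w\cap w'=\{c\}$ with $|w|,|w'|\ge2$. It suffices to show that $x_c$ feeds at least two gates. Suppose that it feeds only the gate $\gamma=x_c\vee\alpha$. The node $\alpha$ is neither $x_c$ nor a constant, since $\gamma$ would then compute $x_c$ or $1$. As $\alpha$ precedes $\gamma$, it does not depend on $x_c$. Being an input or a gate, $\alpha$ has value $1$ at some unit vector $u_d$. Here $d\ne c$, since otherwise $\alpha$ would have value $1$ at the zero vector and be constant.

Thus $\gamma$ has value $1$ at both $u_d$ and $u_d\vee u_c$. All nodes other than $x_c$ therefore agree on these two inputs. Hence $f_w(u_d)=f_w(u_d\vee u_c)=1$, and likewise $f_{w'}(u_d)=1$. This gives $d\in w\cap w'$, a contradiction. $\square$

**Theorem 4.** *For every sliding sequence $\bar w$, we have $L(\bar w)=g(\bar w)$.*

*Proof.* Running the greedy algorithm with $\oplus=\vee$ gives $L(\bar w)\le g(\bar w)$. We prove the converse by induction on $n+k$. The case $k=0$ is trivial. For $k\geq1$, it suffices to find a deletion that lowers $L$ by at least as much as it lowers $g$.

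If Lemma 1(a) applies, then $g$ is unchanged, and $L$ does not increase by Lemma 3(a). Otherwise all windows have size at least two, and we apply Lemma 2.

In case (A), delete $w_i$. This lowers $g$ by $1$ by Lemma 1(b), and it lowers $L$ by at least $1$ by Lemma 3(b).

In case (B), delete $c$. If no window has left margin $c$, this lowers $g$ by $1$ and $L$ by at least $1$, by Lemmas 1(c) and 3(c). Otherwise one window ends at $c$ and another starts at $c$, so that $c$ is their only common position. By the same lemmas, the deletion lowers $g$ by $2$ and $L$ by at least $2$. $\square$

We can now prove the main result.

**Theorem 5.** *Let $\oplus$ be an associative operator on $D$, and let $\bar w$ be a sliding sequence.*

*(a) If $\oplus$ is faithful, then the minimal number of gates in a $\oplus$-circuit that solves $\bar w$ is $g(\bar w)$. This applies in particular to every monoid that is not a group of finite exponent.*

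*(b) Let $\otimes$ be a second binary operation on $D$. Suppose that some surjective map $\pi:D\to\{0,1\}$ satisfies $\pi(a\oplus b)=\pi(a)\vee\pi(b)$ and $\pi(a\otimes b)=\pi(a)\wedge\pi(b)$ for all $a,b\in D$. Then the minimal number of $\oplus$-gates needed to solve $\bar w$ is $g(\bar w)$, even if $\otimes$-gates and constants from $D$ are free.*

*Proof.* In both parts, the greedy algorithm gives the upper bound.

(a) Every node of a $\oplus$-circuit unfolds into a word in $a_1,\dots,a_n$. The word for a window $(\ell,r)$ agrees with $a_\ell\oplus\dots\oplus a_r$ under all assignments. By faithfulness, it contains exactly the variables $a_\ell,\dots,a_r$. Replacing $\oplus$ by $\vee$ therefore gives a monotone circuit that solves $\bar w$, and Theorem 4 applies.

Now consider a monoid that is not faithful. It has an identity in which some variable $x$ occurs $t\ge1$ times on one side and not at all on the other. Set all other variables to the neutral element. Then the $t$-th power of every element is neutral, so the monoid is a group of finite exponent.

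(b) Replace $\oplus$ by $\vee$, replace $\otimes$ by $\wedge$, and replace every constant by its image under $\pi$. On the input $(\pi(a_1),\dots,\pi(a_n))$, each node of the new circuit computes the image of its old value. Since $\pi$ is surjective, the new circuit solves $\bar w$. Theorem 4 applies again. $\square$

## 5. Complexity

We now evaluate $g$. By Theorem 5, the values below are the exact complexity of the problem for every faithful operator. We start with windows of fixed size.

**Proposition 6.** *Let $m\ge2$ and $w_i=(i,i+m-1)$ for $1\le i\le k$. Write $k=q(m+1)+s$ with $0\le s\le m$. Then*
$$g(\bar w)=3q(m-1)+\begin{cases}0&\text{if }s=0,\\ m-1&\text{if }s=1,\\ m+2s-4&\text{if }s\ge2.\end{cases}$$

*Proof.* The window $w_1$ costs $m-1$. The chain of $w_2$ is $(2,m+1)$. For $3\le i\le m$, the chain of $w_i$ is $(i,m+1,m+i-1)$. The chain of $w_{m+1}$ is $(m+1,2m)$. Together these windows cost $3(m-1)$. Afterwards, every position greater than $m+1$ still has its initial piece, so the pattern repeats. $\square$

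Next, let $F(n)$ be the maximum of $g$ over all sliding sequences on $n$ positions. We determine $F$ by alternating between two special classes of sliding sequences.

- A sequence on $N$ positions is *simple* if it has $N$ windows and the $i$-th window has left margin $i$. Let $U(N)$ be the maximum of $g$ over these sequences, with $U(0)=0$.
- A sequence on $n\geq1$ positions is *gapless* if its windows are distinct and every position is both a left margin and a right margin. It then runs from $(1,1)$ to $(n,n)$, and each step raises each margin by at most one. So it has at most $2n-1$ windows.

**Lemma 7.** *Let $n\ge1$.*

*(a) A gapless sequence with $n$ positions and $k$ windows has $g\le U(n-1)+k-n$.*

*(b) Some gapless sequence attains this bound with $k=2n-1$. If $n\ge2$, some gapless sequence attains it with $k=2n-2$.*

*(c) $F(n)=U(n-1)+n-1$.*

*Proof.* (a) From right to left, delete every window that has the same left margin as its predecessor. Lemma 1(b) applies to each of these $k-n$ deletions. In the remaining sequence, $(1,1)$ is the only window that contains position $1$. Deleting this window and this position leaves a simple sequence on $n-1$ positions, which we call the *core*. By Lemma 1(a), the original value of $g$ exceeds that of the core by exactly $k-n$.

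(b) Take a simple sequence that attains $U(n-1)$. Shift it by one position, so that its windows are $(i,r_i)$ for $2\le i\le n$. Prepend $(1,r_1)$ with $r_1=1$. For each $i<n$, insert the windows $(i,r_i+1),\dots,(i,r_{i+1})$ after $(i,r_i)$. The result is gapless, has $n+(r_n-r_1)=2n-1$ windows, and has the given sequence as its core. If $n\ge2$, then $(1,r_2)$ is one of the inserted windows. Omitting it preserves gaplessness and the core.

(c) The lower bound follows from (b). For the upper bound, take any sliding sequence. Put $(1,1)$ in front and $(n,n)$ at the end, and remove repetitions. Between consecutive windows, raise first the right margin and then the left margin in unit steps. This yields a gapless sequence. By Lemma 1(a), Theorem 4, and Lemma 3(a), the value of $g$ has not decreased. Now apply (a) with $k\le2n-1$. $\square$

It is convenient to work with the deficit $\delta(N)=3N-U(N)$.

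**Lemma 8.** *Let $N\ge3$.*

*(a) Either $\delta(N)\ge 2N+1$, or there is an $M$ with $0\le M\le N-2$ such that*
$$\delta(N)\ge\delta(M)+6+\max\{0,\,N-2M-2\}.$$

*(b) $\delta(N)\le N+4$ and $\delta(N)\le\delta(\lceil N/2\rceil-1)+6$.*

*Proof.* Consider a simple sequence on $N$ positions with $p$ distinct right margins. These margins cut the positions into $p$ *blocks*, each of which ends at a right margin. The window that starts at the first position of a block contains the whole block. By the sliding condition, so does the first window that ends in the block.

We *contract* the sequence by deleting, from right to left, the $N-p$ positions that are not first in their blocks. Throughout this process, the right margins are exactly the last remaining positions of the blocks. When $c$ is about to be deleted, it is therefore a right margin and $c-1$ is not. The first window that ends at $c$ contains $c-1$, and exactly one window starts at $c$. So Lemma 1(c) applies to every deletion.

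The contracted sequence has $p$ positions and at most $N$ windows. Each position is both a left margin and a right margin. The first window is $(1,1)$, and no other window contains position $1$.

(a) Take a simple sequence that attains $U(N)$. If $p=1$, all windows end at $N$. The first costs $N-1$ and the others cost nothing, so $\delta(N)=2N+1$.

Otherwise let $M=p-2$. Contraction lowers $g$ by at most $2(N-M-2)$. Next delete the first window, position $1$, and all repetitions, which leaves $g$ unchanged. The result is gapless, with $M+1$ positions and at most $\min\{N-1,\,2M+1\}$ windows. By Lemma 7(a),
$$U(N)\le 2(N-M-2)+U(M)+\min\{N-M-2,\,M\}.$$
This rearranges to the claimed inequality.

(b) In the simple sequence $((1,N-1),(2,N),(3,N),\dots,(N,N))$, the first window costs $N-2$, and each of the next $N-2$ windows costs $1$. Hence $\delta(N)\le N+4$.

For the second bound, let $M=\lceil N/2\rceil-1\ge1$ and $p=M+2$. Then $N-1$ is $2M$ or $2M+1$. By Lemma 7(b), there is a gapless sequence with $M+1$ positions, $N-1$ windows, and $g=U(M)+N-M-2$. Place it on the positions $2,\dots,p$ and prepend $(1,1)$. This does not change $g$. Call the result $\bar v=(v_1,\dots,v_N)$.

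We construct a simple sequence that contracts to $\bar v$. For $1\le j\le p$, let $t_j$ be the index of the last window of $\bar v$ with left margin $j$. Then $1=t_1<\dots<t_p=N$. Set $t_0=0$ and $t_{p+1}=N+1$. For $v_i=(j,j')$, define
$$w_i=(i,\;t_{j'+1}-1).$$
Since $t_{j-1}<i\le t_j\le t_{j'}$, this is a window, and among $t_1,\dots,t_p$ it contains exactly $t_j,\dots,t_{j'}$. So $\bar w$ is simple, its blocks start at $t_1,\dots,t_p$, and it contracts to $\bar v$.

If the position $i$ is deleted during contraction, then $w_i$ contains the surviving position $t_j>i$. By Lemma 1(c), each deletion therefore lowers $g$ by exactly $2$. Hence
$$U(N)\ge 2(N-p)+g(\bar v)=U(M)+3(N-M-2),$$
that is, $\delta(N)\le\delta(M)+6$. $\square$

Solving this recurrence gives the worst case.

**Theorem 9.** *For every $n\ge4$,*
$$F(n)=4n-6-\min_{j\ge0}\Big(6j+\Big\lceil\frac{n+1}{2^j}\Big\rceil\Big).$$
*In particular, $F(n)=4n-6\log_2n+\mathcal O(1)$.*

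*Proof.* For integers $x\ge1$, let $\mu(x)=\min_{j\ge0}(6j+\lceil x/2^j\rceil)$. Directly from the definition,
$$\mu(x)\le\mu(x+1)\le\mu(x)+1,\qquad \mu(x)=\min\{x,\;6+\mu(\lceil x/2\rceil)\},$$
and $\mu(x)=x$ for $x\le13$. By Lemma 7(c), $F(n)=4(n-1)-\delta(n-1)$. So it suffices to prove that $\delta(N)=\mu(N+2)+2$ for all $N\ge3$. We use induction on $N$.

We first bound $\delta(N)$ from above. Lemma 8(b) gives $\delta(N)\le(N+2)+2$, which settles $N\le11$. For $N\ge12$, the number $M=\lceil N/2\rceil-1$ satisfies $3\le M<N$ and $M+2=\lceil(N+2)/2\rceil$. Lemma 8(b) and the induction hypothesis then also give $\delta(N)\le 6+\mu(\lceil (N+2)/2\rceil)+2$. The two bounds together yield $\delta(N)\le\mu(N+2)+2$.

For the lower bound we use Lemma 8(a), noting that $N+4\ge\mu(N+2)+2$. In the first alternative, $\delta(N)\ge2N+1\ge N+4$.

In the second alternative, suppose first that $M\le2$. Since $U(0)=U(1)=0$ and $U(2)=1$, we have $\delta(M)\ge2M$, and again $\delta(N)\ge N+4$. If $M\ge3$, the induction hypothesis gives
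$$\begin{aligned}\delta(N)&\ge\mu(M+2)+8+\max\{0,N-2M-2\}\\&\ge\mu(2M+4)+2+\max\{0,(N+2)-(2M+4)\}\\&\ge\mu(N+2)+2.\end{aligned}$$

Finally, $\mu(x)=6\log_2x+\mathcal O(1)$. The choice $j=\lceil\log_2x\rceil$ gives the upper estimate. For the lower estimate, put $y=x/2^j$. Then $6j+y=6\log_2x+(y-6\log_2y)$, and the last term is bounded below on $y>0$. $\square$

## 6. Applications and Related Work

Theorem 5(a) applies to the union of sets, the addition of integers, the multiplication of square matrices of any fixed dimension over a field, and the concatenation of strings. The last of these recovers the optimality result of [1]. It also applies to the maximum on a linear order with at least two elements: a variable that occurs on only one side of an identity can be given a larger value than all others.

Theorem 5(b) covers union with free intersections, maximum with free minima, addition of nonnegative reals with free multiplications, and minimum on $\mathbb R\cup\{\infty\}$ with free additions. Here $\pi$ tests, respectively, whether a set contains a fixed element, whether a value exceeds a fixed threshold, whether it is positive, and whether it is finite. In all these settings, an online algorithm that uses only associativity matches the best offline circuit designed for the particular operator.

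The example in the introduction shows that neither the sliding condition nor faithfulness can simply be dropped. For exclusive or, the gap is large. The sequences of Lemma 7(b) with $2n-1$ windows need at most $2n-2$ applications, whereas the greedy algorithm uses $F(n)$. We do not settle which other groups of finite exponent admit savings, or whether negation gates reduce the total size of Boolean circuits for sliding disjunctions.

Data independence matters for some operators. For the maximum over windows of size $m$, Gil and Kimmel [4] branch on comparisons and need only $1.5+o(1)$ comparisons per element as $m$ grows. For union, inspecting the data does not help on the input $a_c=\{c\}$. Any sequence of unions that builds the aggregates from these sets is a circuit that is correct on all inputs, so it has length at least $g(\bar w)$.

The closest earlier work is [1], to which the algorithm is due. Heimes, Traytel, and Schneider [6] verified its functional correctness in Isabelle. The formulation in Section 2 is path compression in the sense of Tarjan [14], and FlatFIT [12] applies the same idea to sliding windows.

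For a fixed window size, the algorithms of van Herk [7] and of Gil and Werman [5] use about three applications per window. Tangwongsan, Hirzel, and Schneider [13] describe the Two-Stacks algorithm and achieve a constant number of applications per update in the worst case. Maslen and Rockmore [9] give exact counts for several variants of Two-Stacks. One of them spends $3m-3$ applications on each batch of $m+1$ windows of size $m$. By Theorem 5 and Proposition 6, no circuit for a faithful operator improves on this rate.

Lower bounds for arbitrary intervals over faithful commutative semigroups go back to Yao [16] and to Chazelle and Rosenberg [3]. Kulikov, Mikhailin, Mokhov, and Podolskii [8] show that commutativity makes an asymptotic difference for dense linear operators. Their proof includes a reduction between the commutative and noncommutative interval problems for idempotent operators. These results concern orders of growth in the worst case, whereas Theorem 5 gives the exact count for each sliding sequence.

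Among exact results, the nearest to ours is that computing all sums of $n-1$ out of $n$ variables takes $3n-6$ additions; see Chashkin [2]. For general systems of disjunctions, $\wedge$-gates can reduce the size of monotone circuits [15, Chapter 6]. Theorem 4 shows that this never happens for sliding windows.
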